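# Commit, then explore: the cost of keeping users in the wrong arm, with application to A/B tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an A/B test with returning users, a user assigned to an inferior version loses reward at every stage until the test ends. Existing analyses charge this user once. We charge every stage and call the total the *exposure*. For Gaussian rewards, we determine the exact asymptotic frontier between exposure and decision time, for any number $K$ of versions and uniformly over the noise levels. It is attained by enrolling users in the best version first and in the worst version last.

Standard designs cannot reach the minimal exposure. UCB with any inflation factor, and every sampling rule that ignores the confidence level, lose a factor of at least $27/4$ with two versions, and a factor of order $K^{1/3}$ on some instances with $K$ versions. We identify the best rule that ignores the confidence level: it minimizes the product of regret and decision time. We also give finite-confidence bounds, which match up to logarithmic factors when the variance between users is a constant fraction of the total variance.

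## Introduction

Degenne, Nedelec, Calauzènes and Perchet [1] study the compromise between the cost of an A/B test and its length. Their algorithms UCB$_\alpha$ become cheaper and slower as the inflation factor $\alpha$ decreases to 1. They carry this compromise over to a model with recurring *units*, such as users, patients or servers. A unit is assigned once, cannot change population, and produces an outcome at every later stage.

Their regret counts a badly assigned unit once, although that unit keeps producing inferior outcomes. A patient who takes the worse treatment for a year costs as much as one who takes it for a day. We ask: **what is the cheapest test when every inferior outcome is counted?**

This cost behaves differently in two ways. Assigning a unit to the best population is no longer free, since it prolongs the exposure of all the other units. The order of the assignments also matters, whereas regret and decision time depend only on their numbers.

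Section 1 answers the question as the error probability tends to zero. Section 2 determines what is lost when the sampling rule ignores the error probability, and when that probability is fixed.

### Regret vs exposure in the unit setting

*Framework.* We use the Gaussian case of the unit model of [1]. There are $K\ge2$ populations with unknown means $r^1,\dots,r^K$. At stage $u$, unit $u$ arrives and is assigned to a population $\pi_u$, chosen from past observations and independent randomness. It has a hidden reward $r_u\sim\mathcal N(r^{\pi_u},\sigma_r^2)$. At each stage $t\ge u$ it reveals $r_u+\varepsilon_{u,t}$, where $\varepsilon_{u,t}\sim\mathcal N(0,\sigma_\varepsilon^2)$. All draws are independent and both variances are known. The *age* of unit $u$ at stage $t$ is $t-u+1$, and $n^k_t$ is the size of population $k$.

An algorithm stops at a stage $\tau_d$ and returns a population. It is $\delta$-PAC if, for every mean vector, it returns a suboptimal population with probability at most $\delta$, and it stops almost surely when the best population is unique.

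In the analysis, population 1 is the unique best one, $\Delta_k=r^1-r^k$, and $\Delta_{\min}=\min_{k\ge2}\Delta_k$. We write $L=\log(1/\delta)\geq1$ and $\sigma^2=\sigma_r^2+\sigma_\varepsilon^2$. Performance bounds are stated for gaps no larger than the standard deviation of one outcome, with the normalization $\Delta_k\le1\le\sigma$.

*Objective.* The regret of [1] and the exposure are, respectively,
$$R(t)=\sum_{u\le t}\Delta_{\pi_u},\qquad X(t)=\sum_{s\le t}R(s)=\sum_{u\le t}(t-u+1)\Delta_{\pi_u}.$$
We want $X(\tau_d)$ and $\tau_d$ to be small. Three functions of the gaps will appear:
$$H_1=\sum_{k\ge2}\frac1{\Delta_k},\qquad H_2=\sum_{k\ge2}\frac1{\Delta_k^2},\qquad Q=\sum_{k,l\ge2}\frac{\min(\Delta_k,\Delta_l)}{\Delta_k^2\Delta_l^2}\le H_1H_2.$$

### Literature review

*Best arm identification and its cost.* For iid rewards, Garivier and Kaufmann [2] found the optimal asymptotic decision time. Yang, Tan and Jin [3] found the minimal regret of a $\delta$-PAC algorithm, and Kanarios, Zhang and Ying [4] treated arm-dependent costs. Qin and Russo [5] obtained the exact frontier between length and regret in a large-population model. In these works each sample has a cost that does not depend on when it is taken, so the problem is to find the right sampling proportions. Switching costs do depend on the order, but they vanish from the leading term [6]. We know of no earlier analysis of exposure.

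*Recurring units.* Besides [1], Zhang et al. [7] study users whose outcomes are revealed progressively. There too, the cost of an assignment does not depend on the end of the experiment.

*Ideas we use.* The constraint (1) below and its one-parameter description are standard [2, 5]. Planning an experiment from a short pilot goes back to Kiefer and Sacks [8], and our pilot is a successive elimination [9]. Double Explore-Then-Commit [10] already samples the leader before returning to the other arms, in order to reach optimal regret in few batches. Our ordering of the populations is an analogue of Smith's scheduling rule [11]. The lower bounds use changes of measure [12], and the proof of Theorem 5 uses the exchange of two arms from [13].

## 1 Simultaneous Best-Arm Identification and Exposure Minimization

The average outcome of a unit of age $s$ has precision $h(s)=1/(\sigma_r^2+\sigma_\varepsilon^2/s)$. The *information* $J_k(t)$ on population $k$ is the sum of these precisions over its units. Define
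$$\Phi(b)=\int_0^b h(\lceil s\rceil)\,ds,\qquad A=\Phi^{-1}.$$
Thus $A(x)$ is the number of consecutive arrivals needed to collect information $x$.

We will see that a decision requires $J(\tau_d)/L$ to lie approximately in
$$\mathcal F=\Big\{j\in(0,\infty)^K:\ \frac1{j_1}+\frac1{j_k}\le\frac{\Delta_k^2}2\ \text{ for all }k\ge2\Big\}.\tag{1}$$
For $\theta\in(0,1)$, define $j^\theta\in\mathcal F$ by
$$j^\theta_1=\frac2{\theta\Delta_{\min}^2},\qquad j_k^\theta=\frac2{\Delta_k^2-\theta\Delta_{\min}^2}\quad(k\ge2).\tag{2}$$
Every $j\in\mathcal F$ dominates $j^\theta$ coordinatewise for $\theta=2/(j_1\Delta_{\min}^2)$.

If regret grows linearly, exposure is about half the product of regret and decision time. The smallest constant that can arise in this way is
$$\Gamma=\frac{\sigma_r^4}2\min_{0<\theta<1}\Big(\sum_kj_k^\theta\Big)\Big(\sum_k\Delta_kj_k^\theta\Big).$$

The sampling rule UCB-MM$_\alpha$ of [1] does no better. It selects the population that maximizes $\hat r^k+\alpha\varepsilon_{n^k}$, where $\hat r^k$ is the mean of the unit averages. We use only two properties of its width: $\varepsilon_n\ge\sqrt{2\sigma_r^2L/n}$, and the ratio of the two sides tends to 1 when $\delta\to0$ with $n/L$ in a compact subset of $(0,\infty)$.

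**Proposition 1.** *Fix $\sigma_r,\sigma_\varepsilon>0$ and $\alpha>1$. With any stopping rule that makes it $\delta$-PAC, UCB-MM$_\alpha$ satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb EX(\tau_d)}{L^2}\ge\max\Big\{\Gamma,\ \frac{\alpha^2}{\alpha^2-1}\,\frac{2\sigma_r^4H_1}{\Delta_{\min}^2}\Big\}.$$

In particular, the exposure constant diverges as $\alpha\to1$, which is the tuning with the best regret bound.

Our algorithm uses one subroutine, **Blocks**. Its input is a list of populations $k_1,\dots,k_p$ with information targets $j_{k_1},\dots,j_{k_p}$. Set $b_{p+1}=0$, and let $b_i$ be the least integer with $\Phi(b_i)\ge\Phi(b_{i+1})+j_{k_i}$. For $i=1,\dots,p$ in turn, assign the next $b_i-b_{i+1}$ units to $k_i$.

At the end of the call, block $i$ has ages $b_{i+1}+1,\dots,b_i$. The subroutine returns the precision-weighted mean $\hat r^{k_i}$ of the unit averages in each block. Given the past, these estimates are independent, Gaussian and unbiased, with variances at most $1/j_{k_i}$.

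> **Algorithm 1: CTE$_\theta$ (Commit, Then Explore)**
>
> **Input:** $\delta$, $\theta\in(0,1/2]$, accuracy $\eta\in(0,1/16]$. For attempts $m=1,2,\dots$:
>
> 1. Set $B_m=2^mKL/(\eta\theta)$, $\ell_m=8\log B_m$, $L_m=L+m\log2$ and $\Lambda_m=(\sqrt{L_m}+\sqrt{\ell_m})^2/(1-\eta)^2$.
> 2. *Pilot.* Start from $S=\{1,\dots,K\}$. For epochs $i=1,\dots,m$, while $|S|>1$, run Blocks on $S$ with all targets equal to $8\ell_m4^i/\eta^2$. Remove each $k$ for which $D_k:=\max_{l\in S}\hat r^l-\hat r^k\ge2^{-i}$, and record its $D_k$.
> 3. If $|S|>1$, go to the next attempt. Otherwise write $S=\{a\}$.
> 4. *Main run.* Run Blocks with $a$ first, followed by the other populations in increasing order of $D_k$. The targets are $\Lambda_m$ times the vector (2), computed with best population $a$ and gaps $D_k$.
> 5. If the estimates of the main run satisfy $\hat r^a-\hat r^k\ge D_k\sqrt{L_m/\Lambda_m}$ for all $k\ne a$, **return** $a$.

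For an information vector $j$, let
$$\mathcal T(j)=A\Big(\sum_kj_k\Big),\qquad\mathcal X(j)=\frac12\int_0^1A\Big(\sum_{k:\Delta_k>x}j_k\Big)^2dx.$$
Put $T_\theta=\mathcal T(Lj^\theta)$ and $X_\theta=\mathcal X(Lj^\theta)$. Since $\mathcal X$ does not involve $j_1$, the value $X_0$ is also defined.

**Theorem 2.** *The following statements hold as $\delta\to0$. The $o(1)$ terms depend only on $\delta$ and the gaps, so the variances may vary with $\delta$.*

*(a) For every $\delta$-PAC algorithm, with probability $1-o(1)$, there is $\theta\in(0,1/2]$ such that*
$$\tau_d\ge(1-o(1))T_\theta\quad\text{and}\quad X(\tau_d)\ge(1-o(1))X_\theta.$$

*(b) For every $\theta\in[L^{-1/6},1/2]$, CTE$_\theta$ with $\eta=\min\{1/16,L^{-1/4}\}$ is $\delta$-PAC and satisfies*
$$\mathbb E\tau_d\le(1+o(1))T_\theta\quad\text{and}\quad\mathbb EX(\tau_d)\le(1+o(1))X_\theta.$$

*(c) The infimum $X^*$ of the expected exposure over $\delta$-PAC algorithms is*
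$$X^*=(1+o(1))\,\frac12\int_0^1A\Big(\sum_{k:\Delta_k>x}\frac{2L}{\Delta_k^2}\Big)^2dx.$$

The parameter $\theta$ takes over the role of $\alpha$. As it tends to 0, the exposure decreases to its minimum and the test becomes long.

**Corollary 3.** *Fix the variances. If $\sigma_r=0$, then $X^*\sim2\sigma_\varepsilon^2H_1L$. If $\sigma_r>0$, then*
$$X^*\sim2\sigma_r^4\,Q\,L^2.$$
*In the latter case, the ratio $\kappa=\Gamma/(2\sigma_r^4Q)$ equals $27/4$ for $K=2$. For $K\ge3$,*
$$\tfrac14(K-2)^{1/3}\le\sup_{\Delta}\kappa\le\tfrac{27}2K^{1/3}.$$

With identical units, the minimal exposure is thus logarithmic in $1/\delta$. Any fixed variance between units squares the logarithm. Moreover, the bound $X\le\tau_dR(\tau_d)$ can miss the optimum by a power of $K$, even at the best point of the frontier between regret and time.

### 1.1 Why should the worst population come last? A proof sketch

Exposure is the integral over $x$ of the total age of the units whose gap exceeds $x$. These units must together carry a prescribed amount of information. A unit of age $s$ adds $s$ to the total age and $h(s)$ to the information, and $h(s)/s$ is nonincreasing. The cheapest choice is therefore to use the youngest units, which gives the integrand of $\mathcal X$.

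The sets $\{k:\Delta_k>x\}$ are nested, so one schedule makes the cheapest choice for all $x$ at once: enroll the populations by increasing gap. The pilot learns this order. Its units stay exposed for the whole test, but they are few enough to be negligible as $\delta\to0$.

## 2 Extensions to unknown and to finite confidence levels

### 2.1 Sampling rules that ignore the confidence level

CTE$_\theta$ uses $\delta$ to plan backwards from the end of the test. Call a family of $\delta$-PAC algorithms *oblivious* if its sampling rule does not depend on $\delta$. The sampling rule may be adaptive and randomized, and the stopping rule may depend on $\delta$. Track-and-Stop [2] and top-two sampling [14] have this form. For decision time in the iid setting, the restriction costs nothing at first order [2].

**Theorem 4.** *Fix $\sigma_r>0$ and $\sigma_\varepsilon$. On every instance, every oblivious family satisfies*
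$$\limsup_{\delta\to0}\frac{\mathbb EX(\tau_d)}{L^2}\ge\Gamma.$$
*One oblivious family attains equality on all instances.*

The price of ignoring $\delta$ is therefore exactly the ratio $\kappa$ of Corollary 3. Neither doubling schedules nor randomized guesses of $\delta$ reduce it.

The theorem also singles out one point of the compromise studied in [1]: the optimal oblivious rule that we construct minimizes regret times decision time. With two populations, it sends two units to the better one for each unit sent to the other.

### 2.2 Finite confidence

At a fixed $\delta$, the cost of learning the order of the populations need not be negligible. The next result shows that this cost is unavoidable.

**Theorem 5.** *There are universal constants $c,C>0$ such that the following holds for all instances and all $\delta\le10^{-4}$.*

*(a) If the labels of the populations are permuted uniformly at random, every $\delta$-PAC algorithm satisfies*
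$$\mathbb EX(\tau_d)\ge c\,\sigma_r^4\big(QL^2+H_1H_2L\big).$$

*(b) Let $g=\log(2KL/\Delta_{\min})$. For every labelling, CTE$_{1/2}$ with $\eta=1/16$ satisfies*
$$\mathbb EX(\tau_d)\le C\sigma^4\big(QL^2+g^4H_1H_2L\big),\qquad\mathbb E\tau_d\le C\sigma^2H_2(L+g^2).$$

When $\sigma_\varepsilon=O(\sigma_r)$, the exposure bounds match up to the factor $g^4$ in the second term. Up to logarithms, the gain over the order $\Gamma L^2$ is then $\min\{L,H_1H_2/Q\}$.

**Practical remark.** Enrollment in blocks relies heavily on the assumption that units are identically distributed over arrival times. A trend in the arrivals would be confounded with the treatment effect.

## 3 Comparison for two populations

For $K=2$ and fixed variances with $\sigma_r>0$, the frontier of Theorem 2 is
$$T_\theta\sim\frac2{\theta(1-\theta)}\frac{\sigma_r^2L}{\Delta^2},\qquad X_\theta\sim\frac2{(1-\theta)^2}\frac{\sigma_r^4L^2}{\Delta^3}.$$
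The table lists leading constants computed from the formulas, not from simulations.

| Design | Time, in units of $\sigma_r^2L/\Delta^2$ | Exposure, in units of $\sigma_r^4L^2/\Delta^3$ |
|---|---|---|
| Equal shares, optimal stopping | 8 | 16 |
| UCB-MM$_\alpha$, any $\alpha>1$ | at least 8 | at least 13.5 |
| Best oblivious rule (shares 2:1) | 9 | 13.5 |
| CTE$_{1/2}$ | 8 | 8 |
| CTE$_{1/3}$ | 9 | 4.5 |
| CTE$_\theta$, $\theta\to0$ | $\to\infty$ | $\to2$ |

## 4 Conclusion

When a unit is charged for as long as it stays in the test, the order of enrollment enters the leading term of the cost. The best order goes from the best population to the worst, and using it requires knowing the confidence level.

Our results assume Gaussian outcomes with known variances and, as in [1], that no unit changes population before the end. The finite-confidence exposure remains open when $\sigma_\varepsilon$ is much larger than $\sigma_r$.

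## A Information Inequalities

Throughout the appendices, the hidden reward and the noise sequence of the $i$-th unit of each population are drawn in advance. This does not change the law of the experiment.

**Lemma 6 (ages).**

*(i) The function $A$ is increasing and concave, with $\sigma_r^2x\le A(x)\le\sigma^2x$ and $A(x)\ge\sqrt x-1$. For $0<\lambda\le1$,*
$$\lambda A(x)\le A(\lambda x)\le\sqrt\lambda\,(A(x)+1).$$

*(ii) If a finite set $S$ of positive integers satisfies $\sum_{s\in S}h(s)\ge x$, then $\sum_{s\in S}s\ge A(x)^2/2$.*

*(iii) In Blocks, $\sigma_r^2j_{k_i}\le b_i-b_{i+1}\le\sigma^2j_{k_i}+1$ and $b_i\le A\big(\sum_{l\ge i}j_{k_l}\big)+p-i+1$.*

*Proof.* On the positive integers, $h(s)$ and $s/h(s)$ are nondecreasing, and $\sigma^{-2}\le h(s)\le\min\{\sigma_r^{-2},s\}$. This gives all of (i) except its last inequality.

Let $G(x)=\int_0^{A(x)}\lceil s\rceil ds$, so that $A^2/2\le G\le(A+1)^2/2$. Almost everywhere, $G'(x)=b/h(b)$ with $b=\lceil A(x)\rceil$. Hence $G$ is convex and $G(\lambda x)\le\lambda G(x)$, which completes (i).

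For (ii), take $x>0$, $b=\lceil A(x)\rceil$ and $\beta=b/h(b)$. The quantity $s-\beta h(s)$ is nonpositive for $s\le b$ and nonnegative for $s\ge b$. Therefore
$$\sum_{s\in S}(s-\beta h(s))\ge\sum_{s<b}(s-\beta h(s))=G(x)-\beta x,$$
and $\sum_{s\in S}s\ge G(x)$.

The first part of (iii) follows from the bounds on $h$. For the second, let $a_i=A(\sum_{l\ge i}j_{k_l})$ and suppose that $b_{i+1}\le a_{i+1}+d$ with $d\geq0$. By convexity, $\Phi(a_i+d)-\Phi(a_{i+1}+d)\ge j_{k_i}$. So $b_i\le a_i+d+1$, and we conclude by downward induction. ∎

Exposure is not linear in the information, so we need lower bounds on $J(\tau_d)$ that hold with high probability.

**Lemma 7 (information at the decision).** *For every $\delta$-PAC algorithm:*

*(i) for each $k\ge2$, $\ \mathbb P\big(J_k(\tau_d)<L/(2\Delta_k^2)\big)\le\delta+\delta^{1/4}$;*

*(ii) for $\epsilon\in(0,1)$, $\ \mathbb P\big(J(\tau_d)\notin(1-\epsilon)^2L\,\mathcal F\big)\le\delta+(7K/\epsilon)e^{-\epsilon^2L/4}$.*

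*Proof.* Shift the means by $x\in\mathbb R^K$. The likelihood ratio of the shifted model at stage $t$ is $e^{M_t-V_t}$, where
$$M_t=\sum_{u\le t}x_{\pi_u}h(t-u+1)(\bar r_{u,t}-r^{\pi_u}),\qquad V_t=\frac12\sum_kx_k^2J_k(t),$$
and $\bar r_{u,t}$ is the average outcome of unit $u$.

Suppose that the shift makes population 1 suboptimal. For $0<v<L$, let $E$ be the event that the algorithm returns 1 with $V_{\tau_d}\le v$. The shifts $x$ and $-\lambda x$, for $\lambda>0$, give
$$\mathbb E[\mathbf 1_Ee^{M_{\tau_d}-V_{\tau_d}}]\le\delta,\qquad\mathbb E[\mathbf 1_Ee^{-\lambda M_{\tau_d}-\lambda^2V_{\tau_d}}]\le1.$$
Hölder's inequality with weights $\lambda/(1+\lambda)$ and $1/(1+\lambda)$ yields $\mathbb E[\mathbf 1_Ee^{-\lambda V_{\tau_d}}]\le\delta^{\lambda/(1+\lambda)}$. Choosing $1+\lambda=\sqrt{L/v}$, we get
$$\mathbb P(E)\le e^{-(\sqrt L-\sqrt v)^2}.\tag{3}$$

For (i), shift only $r^k$, by an amount decreasing to $\Delta_k$. Apply (3) with $v=L/4$ and add the error probability $\delta$.

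On the event in (ii), there are $k\ge2$ and $p\in[0,1]$ such that
$$\tfrac12\Delta_k^2\big(p^2J_1(\tau_d)+(1-p)^2J_k(\tau_d)\big)\le(1-\epsilon)^2L.$$
Let $N=\lceil4/\epsilon\rceil$. There are nonnegative integers $a\le(N+2)p$ and $b\le(N+2)(1-p)$ with $a+b=N+1$. The shift $x_1=-a\Delta_k/N$, $x_k=b\Delta_k/N$ makes population 1 suboptimal, and
$$V_{\tau_d}\le(1+2/N)^2(1-\epsilon)^2L\le(1-\epsilon/2)^2L.$$
There are at most $K(N+2)\le7K/\epsilon$ such shifts. Apply (3) to each one and add $\delta$. ∎

## B CTE$_\theta$ and UCB-MM$_\alpha$: proofs

We first prove a non-asymptotic bound for CTE$_\theta$. In this appendix $C$ denotes universal constants. Let $m^*$ be the least $m\ge1$ with $2^{1-m}\le\Delta_{\min}$, and set
$$\lambda=\frac{\Lambda_{m^*}}{1-8\eta},\qquad\omega=A(1)+1,$$
$$\bar T=\mathcal T(\lambda j^\theta)+K,\qquad\bar X=\frac{1+\eta}{1-\eta}\Big(\sqrt{\mathcal X(\lambda j^\theta)}+K\Big)^2.$$

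An attempt is *good* if every pilot estimate in each epoch $i$ has error at most $\eta2^{-i}/2$, and if the test in step 5, when reached, succeeds. Let $P$ and $U$ be deterministic upper bounds on the total duration and the total regret of the pilots of good attempts $m\le m^*$.

**Lemma 8.** *CTE$_\theta$ is $\delta$-PAC. In a good attempt, population $k\ge2$ takes part only in epochs with $2^i\le4/\Delta_k$, and population 1 only in epochs with $2^i\le4/\Delta_{\min}$. Moreover,*
$$\mathbb E\tau_d\le\bar T+P+C\omega,\qquad\mathbb EX(\tau_d)\le\bar X+C(U+\omega)(\bar T+P+\omega).$$

*Proof.* **Correctness.** Given the pilot, the difference $\hat r^a-\hat r^k$ in step 5 is Gaussian with variance at most $D_k^2/(2\Lambda_m)$. If $a$ is suboptimal, its comparison with a best population succeeds with probability at most $e^{-L_m}=2^{-m}\delta$. These probabilities sum to $\delta$.

**Good attempts.** Suppose that the pilot estimates have the stated accuracy. Population 1 is then never removed, and in epoch $i$ each estimated gap is within $\eta2^{-i}$ of the true gap. The recorded values therefore satisfy
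$$(1-\eta)D_k\le\Delta_k\le(1+\eta)D_k.\tag{4}$$
Population $k$ is removed no later than the first epoch with $2^{1-i}\le\Delta_k$. This proves the claim about epochs, and shows that the main run is reached when $m\ge m^*$.

By (4), $\Delta_k\ge D_k(\sqrt{L_m}+\sqrt{\ell_m})/\sqrt{\Lambda_m}$. Each comparison in step 5 thus fails with probability at most $e^{-\ell_m}$. Each pilot estimate is inaccurate with probability at most $2e^{-\ell_m}$. Given the past, attempt $m$ is therefore bad with probability at most
$$(2m+1)Ke^{-\ell_m}\le B_m^{-7}.$$
A good attempt with $m\ge m^*$ ends the test, so the algorithm stops almost surely. This conclusion does not use $\Delta_k\le1$.

**The remaining attempts.** Let $W$ be the total duration of the attempts that are bad or have number greater than $m^*$. In attempt $m$, every recorded $D_k$ is at least $2^{-m}$, so each target of the main run is at most $2\Lambda_m4^m/\theta$. By Lemma 6, the whole attempt lasts at most $C\omega\ell_mB_m^2\le C\omega B_m^3$ stages. It contributes to $W$ only if attempt $m$ or $m-1$ is bad. Minkowski's inequality gives
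$$(\mathbb EW^2)^{1/2}\le C\omega\sum_mB_m^{3-7/2}\le C\omega.$$

**The successful main run.** Consider a good attempt $m\le m^*$ that reaches its main run. By (4) and $\theta\le1/2$,
$$D_k^2-\theta D_{\min}^2\ge(1-2\eta)\Delta_k^2-(1+4\eta)\theta\Delta_{\min}^2\ge(1-8\eta)(\Delta_k^2-\theta\Delta_{\min}^2).$$
Also $D_{\min}^2\ge(1-8\eta)\Delta_{\min}^2$. The targets are thus at most $\lambda j^\theta$, and the run lasts at most $\bar T$ stages.

Let $s(y)$ be the total final age of the units of this run that belong to populations with $D_k>y$. By (4), the exposure of the units of the run is at most $(1+\eta)\int_0^\infty s(y)dy$. The populations with $D_k>y$ occupy the last blocks, and their gaps exceed $x=(1-\eta)y$. So $s(y)=0$ if $x\ge1$, and otherwise Lemma 6(iii) gives
$$s(y)\le\frac12\Big(A\Big(\lambda\sum_{k:\Delta_k>x}j_k^\theta\Big)+K\Big)^2.$$
By the triangle inequality in $L^2([0,1])$, this exposure is at most $\bar X$.

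**Conclusion.** A good attempt that reaches its main run ends the test, so there is at most one. Hence $\tau_d\le\bar T+P+W$. The units not covered by $\bar X$ have total gap at most $U+W$ and ages at most $\tau_d$. Therefore $X(\tau_d)\le\bar X+(U+W)(\bar T+P+W)$. Take expectations. ∎

*Proof of Theorem 2.* (a) Every algorithm satisfies $\sum_kJ_k(t)=\Phi(t)$, so $\tau_d=\mathcal T(J(\tau_d))$. The ages of the units are distinct, so Lemma 6(ii) gives
$$X(\tau_d)=\int_0^1\sum_{u\le\tau_d:\ \Delta_{\pi_u}>x}(\tau_d-u+1)\,dx\ge\mathcal X(J(\tau_d)).\tag{5}$$
Apply Lemma 7(ii) with $\epsilon=L^{-1/4}$. With probability $1-o(1)$, we have $J(\tau_d)\ge(1-\epsilon)^2Lj^\theta$ for some $\theta\in(0,1)$. By Lemma 6(i), $\tau_d\ge(1-\epsilon)^2T_\theta$ and $X(\tau_d)\ge(1-\epsilon)^4X_\theta$.

If $\theta>1/2$, replacing it by $1/2$ decreases both bounds. Indeed, $j_k^\theta$ increases with $\theta$ for $k\ge2$, and $j_1^\theta+j_k^\theta=2/(\theta(1-\theta)\Delta_{\min}^2)$ when $\Delta_k=\Delta_{\min}$.

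(b) Here $m^*$ is fixed, $\ell_{m^*}=O(\log L)$ and $\lambda=(1+o(1))L$. For large $L$, each pilot epoch of an attempt $m\le m^*$ has total target $O(\sqrt L\log L)\le L^{3/5}$. By Lemma 6, we may take $U=P$ with
$$P+\omega+K=O\big(L^{-1/5}A(L)\big),\qquad\bar T=O\big(L^{1/6}A(L)\big).$$
The cross term in Lemma 8 is therefore $O(L^{-1/30}A(L)^2)$. Since $T_\theta\ge A(L)$ and $X_\theta\ge\Delta_{\min}A(L)^2/2$, all additive terms are negligible. Finally, $\mathcal T(\lambda j^\theta)\le(\lambda/L)T_\theta$ and $\mathcal X(\lambda j^\theta)\le(\lambda/L)^2X_\theta$. None of these estimates depends on the variances.

(c) We have $X_0\le X_\theta\le(1-\theta)^{-2}X_0$. Combine (a) with (b) at $\theta=L^{-1/6}$. ∎

*Proof of Corollary 3.* Let $f(x)=\sum_{k:\Delta_k>x}\Delta_k^{-2}$. Then $\int_0^\infty f=H_1$ and $\int_0^\infty f^2=Q$. If $\sigma_r=0$, then $A(x)^2\sim2\sigma_\varepsilon^2x$. If $\sigma_r>0$, then $A(x)\sim\sigma_r^2x$. Theorem 2(c) gives the two equivalents.

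For $K=2$,
$$\Gamma=\min_\theta\frac{2\sigma_r^4}{\theta(1-\theta)^2\Delta^3}=\frac{27\sigma_r^4}{2\Delta^3},$$
with the minimum at $\theta=1/3$. Since $Q=\Delta^{-3}$, we get $\kappa=27/4$.

For general $K$, the bound $j_k^\theta\ge2/\Delta_k^2$ and the choice $\theta=1/3$ give
$$\frac{H_1H_2}Q\le\kappa\le\frac{27}4\,\frac{H_1H_2}Q.$$
These ratios are invariant under scaling of the gaps, so we may compute them with $\Delta_{\min}=1$. Then $f=H_2$ on $[0,1)$, so $Q\ge H_2^2\ge1$. Using Cauchy–Schwarz on $[0,y]$ and $f(x)\le K/x^2$ beyond, we get $H_1\le\sqrt{yQ}+K/y$. With $y=K^{2/3}$, this yields $H_1H_2\le2K^{1/3}Q$.

Conversely, take one gap equal to 1 and $n=K-2$ gaps equal to $n^{2/3}$. Then $H_1H_2\ge n^{1/3}$ and $Q=2+2n^{-1/3}\le4$. ∎

*Proof of Proposition 1.* **Consistency.** Consider the first $n$ units of a population, with arbitrary distinct ages. Let $\bar\varepsilon_{i,s}$ be the average noise of the $i$-th unit at age $s$. At most $b$ of the ages are at most $b$, so the noise part of the mean of means is bounded by
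$$\frac1n\sum_{i\le n}\sup_{s>b}|\bar\varepsilon_{i,s}|+\frac bn\max_{i\le n}\sup_s|\bar\varepsilon_{i,s}|.$$
The suprema are iid and integrable. This bound thus converges almost surely to $\mathbb E\sup_{s>b}|\bar\varepsilon_{1,s}|$, which vanishes as $b\to\infty$. So the estimation error is almost surely bounded and tends to 0 as $n\to\infty$, uniformly over the ages.

**Limit of the allocation.** Fix $s>0$, and take a sequence $\delta\to0$ along which $n^k_{\lfloor sL\rfloor}/L\to\nu_k$ for all $k$. Suppose $\nu_k>0$. At the last assignment to $k$ up to stage $sL$, its index tends to $r^k+\alpha\sqrt{2\sigma_r^2/\nu_k}$. At that stage, the index of any $l$ has lower limit at least $r^l+\alpha\sqrt{2\sigma_r^2/\nu_l}$.

It follows that all $\nu_l$ are positive and that these values are equal. With $\Delta_1=0$,
$$\nu_k(s)=\frac{2\sigma_r^2\alpha^2}{(a+\Delta_k)^2},$$
where $a>0$ is determined by $\sum_k\nu_k(s)=s$. The limit is unique, so the convergence holds almost surely as $\delta\to0$.

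Put $\rho(s)=\sum_k\Delta_k\nu_k(s)$. Its derivative is the mean of the gaps with weights proportional to $(a+\Delta_k)^{-3}$. This mean increases with $a$, and $a$ decreases with $s$. Thus $\rho$ is concave, and
$$X(\lfloor sL\rfloor)/L^2\to\int_0^s\rho\ \ge\ s\rho(s)/2.$$

**Stopping.** Let $s^*$ be the least $s$ with $\nu(s)/\sigma_r^2\in\mathcal F$. It is finite because $\alpha>1$. Since $J_k\le n^k/\sigma_r^2$, Lemma 7(ii) gives $\mathbb P(\tau_d\le sL)\to0$ for every $s<s^*$. Hence
$$\liminf\mathbb EX(\tau_d)/L^2\ge s^*\rho(s^*)/2\ge\Gamma.$$
Finally, (1) gives $\rho(s^*)\ge2\sigma_r^2H_1$. Together with $\nu_k\le2\sigma_r^2\alpha^2/\Delta_k^2$, it also gives $s^*\ge\nu_1(s^*)\ge2\sigma_r^2\alpha^2/((\alpha^2-1)\Delta_{\min}^2)$. This proves the second bound. ∎

## C Oblivious rules and finite confidence: proofs

*Proof of Theorem 4.* **Lower bound.** Run the sampling rule forever. The resulting process $R(t)$ does not depend on $\delta$. Define
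$$y_t=\frac{tR(t)}{2\Gamma},\qquad Y(z)=\sum_{t:\,y_t<z^2}R(t).$$
Since $R$ is nondecreasing, $Y(z)\le2\Gamma z^2$.

Fix $\epsilon\in(0,1)$ and let $z=(1-\epsilon)^2L$. By Lemma 7(ii) and $n^k\ge\sigma_r^2J_k$, we have $y_{\tau_d}\ge z^2$ with probability $1-o(1)$. On this event $X(\tau_d)\ge Y(z)$, so
$$\mathbb EX(\tau_d)\ge\mathbb EY(z)-o(L^2).\tag{6}$$
Letting $\delta\to0$ also shows that, almost surely, $y_t\ge1$ from some finite stage on.

We now average over $z$ on a logarithmic scale. On every path,
$$\int_1^Z\frac{Y(z)}{z^2}\frac{dz}z\ \ge\sum_{t:\,1\le y_t<Z^2}\frac{R(t)}2\Big(\frac1{y_t}-\frac1{Z^2}\Big)\ \ge\ \Gamma\sum_{t:\,1\le y_t<Z^2}\frac1t-\Gamma.$$
Since $R(t)\le t$, we have $y_t<Z^2$ whenever $t<\sqrt{2\Gamma}Z$. The last sum is therefore at least $(1-o(1))\log Z$, almost surely. Divide by $\log Z$ and apply Fatou's lemma to obtain
$$\limsup_{z\to\infty}\mathbb EY(z)/z^2\ge\Gamma.$$
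Use (6) and let $\epsilon\to0$.

**The optimal rule.** The product that defines $\Gamma$ is strictly log-convex in $\theta$ and diverges at both ends of $(0,1)$. Its minimizer is thus unique and continuous in the means, wherever the best population is unique. At this minimizer, set $\Sigma=\sum_kj_k^\theta$ and $w(r)=j^\theta/\Sigma$.

Batch $i=1,2,\dots$ runs Blocks with targets
$$j_k^{(i)}=i\,w_k(\hat r_{i-1})+\sqrt i,$$
where $\hat r_{i-1}$ is the vector of estimates from the previous batch. Take $w$ uniform when $i=1$ or in case of a tie. This rule does not use $\delta$. By Lemma 6(iii) and $A(x)\sim\sigma_r^2x$, batch $i$ assigns $\sigma_r^2i\,(w_k(\hat r_{i-1})+o(1))$ units to population $k$, where the $o(1)$ is bounded deterministically.

For an ordered pair $(a,k)$, let $d_i=\hat r_i^a-\hat r_i^k$ and $v_i=1/j_a^{(i)}+1/j_k^{(i)}$. Let $\gamma_i$ be $d_{i-1}$ clipped to $[0,1]$, with $\gamma_1=0$. Define
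$$Z_{a,k}(n)=\sum_{i\le n}\frac{\gamma_id_i-\gamma_i^2/2}{v_i}.$$
Return $a$ as soon as $Z_{a,k}(n)\ge\log(K/\delta)$ for all $k\ne a$. If $r^a\le r^k$, then $e^{Z_{a,k}}$ is a supermartingale. Ville's inequality and a union bound over $a$ show that the error probability is at most $\delta$. The estimates converge almost surely, so the rule stops whenever the best population is unique.

**Its exposure.** Fix a small $\epsilon>0$. Let $N\ge1$ be the least integer such that all estimation errors are at most $N$ in batches $i\le N$, and at most $\epsilon$ in later batches. The variances in batch $i$ are at most $i^{-1/2}$, so $N$ has moments of all orders. Below, $\epsilon'$ denotes quantities that vanish with $\epsilon$, and $C_\epsilon$ may depend on the instance.

For $i>N+1$, continuity of $w$ and the identity $1/w_1+1/w_k=\Sigma\Delta_k^2/2$ show that the increment of $Z_{1,k}$ is at least $(1-\epsilon')i/\Sigma$. The earlier increments sum to at least $-C_\epsilon N^3$. The number $n$ of batches thus satisfies $n^2\le2(1+\epsilon')\Sigma L+C_\epsilon N^3$. From the batch sizes we get
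$$\tau_d\le(1+\epsilon')\sigma_r^2\Sigma L+C_\epsilon N^3,\qquad R(t)\le\Big(\sum_kw_k\Delta_k+\epsilon'\Big)t+C_\epsilon N^2\quad\text{for all }t.$$
The second bound also holds inside a batch, because the batch containing stage $t$ has length $O(\sqrt t)$. Summing it up to $\tau_d$ gives $\mathbb EX(\tau_d)\le(1+\epsilon')\Gamma L^2+C_\epsilon L$. Let $\delta\to0$ and then $\epsilon\to0$. ∎

*Proof of Theorem 5.* (a) We may assume $\sigma_r>0$. By including the random relabelling in the algorithm, we may also assume that the algorithm is symmetric under permutations. Let $q=\delta+\delta^{1/4}\le0.11$. By Lemma 7(i), the event $E_k=\{J_k(\tau_d)\ge L/(2\Delta_k^2)\}$ has probability at least $1-q$.

**The first term.** By (5) and $A(x)\ge\sigma_r^2x$,
$$X(\tau_d)\ge\frac{\sigma_r^4}2\sum_{k,l\ge2}\min(\Delta_k,\Delta_l)J_k(\tau_d)J_l(\tau_d).$$
Restricting each term to $E_k\cap E_l$ gives
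$$\mathbb EX(\tau_d)\ge(1-2q)\sigma_r^4QL^2/8.\tag{7}$$

**The second term.** Take distinct suboptimal populations $k,l$ with $\Delta_l\le\Delta_k$, and let $n=\lceil\sigma_r^2/(8\Delta_k^2)\rceil$. Let $F$ be the event that $k$ receives its $n$-th unit during the test, while $l$ has fewer than $n$ units. Let $F'$ be the same event with $k$ and $l$ exchanged. On $E_l$ we have $n^l_{\tau_d}\ge\sigma_r^2L/(2\Delta_l^2)$, and hence $n^l_{\tau_d}\ge n$. Therefore $\mathbb P(F)+\mathbb P(F')\ge1-q$.

The event $F$ depends on populations $k$ and $l$ only through their first $n-1$ units. Exchanging the two means changes the law of these units by a Kullback–Leibler divergence of at most $(n-1)\Delta_k^2/\sigma_r^2\le1/8$. By symmetry, the probability of $F$ after the exchange is $\mathbb P(F')$. Pinsker's inequality gives $\mathbb P(F')\le\mathbb P(F)+1/4$, so
$$\mathbb P(F\cap E_l)\ge\tfrac38-\tfrac32q\ge\tfrac15.$$

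On $F\cap E_l$, the number of pairs $u<v\le\tau_d$ with $\pi_u=k$ and $\pi_v=l$ is at least
$$n\,(n^l_{\tau_d}-n+1)\ge\frac{\sigma_r^4L}{32\Delta_k^2\Delta_l^2}.$$
Since $X(\tau_d)=\sum_{u\le v\le\tau_d}\Delta_{\pi_u}$, we obtain
$$\mathbb EX(\tau_d)\ge\frac{\sigma_r^4L}{160}\,Q',\qquad Q'=\sum_{\substack{k,l\ge2,\ k\ne l\\ \Delta_l\le\Delta_k}}\frac1{\Delta_k\Delta_l^2}.\tag{8}$$
In the double sum $H_1H_2=\sum_{k,l\geq2}1/(\Delta_k\Delta_l^2)$, the diagonal is at most $Q$. Each term with $\Delta_l>\Delta_k$ is at most the term with $k$ and $l$ exchanged. Thus $H_1H_2\le Q+2Q'$, and averaging (7) and (8) proves (a).

(b) Apply Lemma 8 with $\theta=1/2$ and $\eta=1/16$. We have $m^*,\ell_{m^*}\le Cg$, $\lambda\le C(L+g)$ and $\omega\le2\sigma^2$.

By Lemmas 6(iii) and 8, the pilot of a good attempt $m\le m^*$ assigns at most $C\sigma^2g/\Delta_k^2$ units to population $k\ge2$, and at most $C\sigma^2g/\Delta_{\min}^2$ to population 1. We may therefore take
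$$P=C\sigma^2g^2H_2,\qquad U=C\sigma^2g^2H_1.$$
Using $A(x)\le\sigma^2x$ and $K\le2H_1\le2H_2$, we also have
$$\bar T\le C\sigma^2H_2(L+g),\qquad\bar X\le C\sigma^4Q(L+g)^2+CH_1H_2.$$
Substituting in Lemma 8 and using $Q\le H_1H_2$ gives both bounds. ∎
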